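# The Cost of Whiteness in Compressive Sensing by Random Convolution

Claude

*Autonomous unpublished manuscript*

*Abstract*—Convolution with white Gaussian noise nearly erases some frequencies, and has therefore been considered unsuitable for signals whose sparse representation is coherent with the Fourier basis. We determine what the weak frequencies cost. An $n$-dimensional signal that is $S$-sparse in an arbitrary orthobasis is recovered by $\ell_1$-minimization, with probability tending to one, from $(\frac12+\varepsilon)S\log S\log^2(n/S)$ randomly placed output samples. All three logarithms and the constant $\frac12$ are sharp, and the Fourier basis is extremal. For that basis, no placement of the samples brings their number below $(1-\varepsilon)S\log S\log(n/S)$.

## I. INTRODUCTION

Compressive sensing reconstructs a signal from few linear measurements by exploiting its sparsity. Let $x=\Psi\alpha\in\mathbb R^n$, where $\Psi$ is a real orthobasis with columns $\psi_j$ and $\alpha$ has at most $S$ non-zero entries. We observe

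$$y=\Phi x\in\mathbb R^m, \tag{1.1}$$

and say that $\alpha$ is *recovered* if it is the unique solution of

$$\min_{\alpha'}\|\alpha'\|_{\ell_1}\quad\text{s.t.}\quad \Phi\Psi\alpha'=y. \tag{1.2}$$

When $\Phi$ has independent Gaussian entries, about $2S\log(n/S)$ measurements are needed for $S\ll n$, whatever the basis [3].

Xiang, Li and Li [1] studied a system that is easier to build: convolve $x$ with white noise and keep the output at fixed locations. Their bound is proportional to $\mu^2S$, where $\mu\in[1,\sqrt n]$ is the coherence between $\Psi$ and the Fourier basis. They point out that a white waveform attenuates some frequencies, and for this reason they exclude frequency-sparse signals.

Two effects are mixed in this restriction. Badly placed samples cause aliasing, and a white waveform has an uneven spectrum. We ask how many samples the waveform itself costs, in the worst basis, when the locations are well spread.

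### 1.1 White random convolution

Let $h$ have independent $N(0,1)$ entries indexed by $\mathbb Z_n$, and let $(Hx)(t)=\sum_s h(t-s)x(s)$. The sensing matrix consists of the rows of $H$ in a set $\Omega$ of size $m$, chosen independently of $h$. We write $U=H\Psi$, and $U^\Omega$ for its rows in $\Omega$.

The matrix $H/\sqrt n$ multiplies frequency $k$ by the gain

$$g_k=n^{-1/2}\sum_t h(t)e^{-2\pi ikt/n}.$$

On $\mathcal K=\{k:0<k<n/2\}$ the gains are independent. Each $|g_k|^2$ is exponential with mean one, and the phase is uniform and independent of the modulus. Also $g_{-k}=\overline{g_k}$. The remaining gains, $g_0$ and (for even $n$) $g_{n/2}$, are independent real $N(0,1)$ variables.

### 1.2 The expected threshold

The following heuristic explains the answer. In the Fourier basis, a dual vector for (1.2) must undo the gains on the support $T$. This takes energy $\sum_{k\in T}|g_k|^{-2}\approx S\log S$.

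Off the support, each entry of the dual vector is then a gain times a nearly Gaussian variable of variance $S\log S/m$. Such a product exceeds one in modulus with probability $\exp(-\sqrt{2m/(S\log S)})$. About $S$ violations among the $n$ entries can be repaired, which suggests the threshold

$$m_*=\tfrac12\,S\log S\,\log^2(n/S). \tag{1.3}$$

### 1.3 Main results

Logarithms are natural. Fix $\varepsilon,\eta\in(0,1)$ and let $n\to\infty$ with

$$\exp\big((\log\log n)^3\big)\le S\le n^{1-\eta}. \tag{1.4}$$

All $o(1)$ terms are uniform in the remaining parameters.

For an arbitrary basis,

**Theorem 1.1**: *Fix any real orthobasis $\Psi$ and any $\alpha$ with at most $S$ non-zero entries. Let $\Omega$ be uniformly random of size $m\ge(1+\varepsilon)m_*$. Then $\alpha$ is recovered with probability $1-o(1)$.*

The coherence does not appear, and the signs of $\alpha$ are arbitrary.

For the real Fourier basis of cosines and sines,

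**Theorem 1.2**: *Let $\Psi$ be the real Fourier basis. Fix $\Omega$ of size $m\le(1-\varepsilon)m_*$ such that*

$$\max_{k\not\equiv0}\Big|\sum_{t\in\Omega}e^{2\pi ikt/n}\Big|\le\sqrt m\,\log n. \tag{1.5}$$

*Then there is a set $T$ with $|T|\le S$ such that each $\alpha$ with support $T$ is recovered with probability $o(1)$. The same holds for a uniformly random $\Omega$ of size $m$, with $T$ fixed before $\Omega$ is drawn.*

For arbitrary fixed locations,

**Theorem 1.3**: *If $m\le(1-\varepsilon)S\log S\log(n/S)$, the conclusion of Theorem 1.2 holds for every $\Omega$ of size $m$, without assumption (1.5).*

Thus $m_*$ is the sharp worst-basis threshold for random locations. It exceeds the Gaussian threshold by the factor $\frac14\log S\log(n/S)$.

### 1.4 Related works

The closest work is [1], which states the bound $m\gtrsim\mu^2S\log^{3/2}n$ for any fixed $\Omega$ and random signs. This says nothing once $\mu^2\ge n/S$. We use no result from that paper. Similar coherence factors govern random block diagonal matrices [7].

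Romberg [2] obtained basis-independent bounds with random locations by making all gains have modulus one. Puy et al. [4] extended this approach. The convolution matrix is then orthogonal, so neither effect in Section 1.2 occurs.

For white waveforms, the strongest published bounds we know concern $\Psi=I$. Krahmer, Mendelson and Rauhut [5] proved the restricted isometry property (RIP) for $m\gtrsim S\log^2S\log^2n$ and any $\Omega$. Mendelson, Rauhut and Ward [6] reached $m\gtrsim S\log(en/S)$ for random $\Omega$ and $S\lesssim\sqrt{n/\log n}$. They remark that their method does not seem to extend simply to other bases.

In the Fourier basis the RIP fails even for $S=1$ and $m=n$, because the smallest gain is of order $n^{-1/2}$. The anisotropic theory of Kueng and Gross [8] avoids the RIP, but it pays a condition number, which here is at least of order $\sqrt n$.

Our dual vector is built from successive batches of samples, as in the golfing scheme [9], [10]. To obtain the exact constant we freeze constraints that are about to fail, an idea taken from the discrepancy algorithm of Lovett and Meka [11]. We finish with a randomized Kaczmarz iteration [12]. The sharp lower bound adapts the classical Riesz product.

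## II. APPLICATIONS

### 2.1 Coded aperture and noise radar

Both systems are modelled in [1] by white convolution. A scene with periodic components can have $\mu^2$ of order $n$, and equally spaced samples alias those components. In the noiseless circular model, Theorem 1.1 shows that moving the sample locations is enough to make such a scene recoverable. The waveform and the decoder can be kept, and the basis need not be known during acquisition.

### 2.2 Choice of waveform

With a flat spectrum, random locations and random signs, $O(S\log n+\log^3n)$ samples suffice in every basis [2]. Theorem 1.2 applies to every sign pattern. Flattening the spectrum therefore saves a factor of order at least $\log S\log n$ in the worst basis. By Theorem 1.3, redesigning $\Omega$ alone cannot achieve the same saving.

## III. THEORY

Put $\lambda=\log n$, $L=\log(n/S)$ and $W=S\log S$. By (1.4), $\eta\lambda\le L\le\lambda$, and $S$ exceeds every fixed power of $\lambda$. Positive constants $C,c$ depend only on $\varepsilon,\eta$ and may change from line to line. "Whp" means with probability $1-o(1)$.

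We use four standard facts.

**Duality** [18]. Let $\alpha$ have support $T$ and signs $z$. It minimizes (1.2) if and only if some $\pi=U^{\Omega*}v$ has $\pi_T=z$ and $\|\pi\|_\infty\le1$. It is the unique minimizer if, in addition, $|\pi_j|<1$ off $T$ and $U_T^\Omega$ is injective.

**Hypercontractivity** [13], [14]. Let $Z$ be a polynomial of degree $d\le4$ in independent uniform signs, independent uniform phases and their conjugates. Then $(\mathbb E|Z|^p)^{1/p}\le p^{d/2}(\mathbb E|Z|^2)^{1/2}$ for $p\ge2$. Taking $p=4\lambda$ gives

$$\Pr\big(|Z|>C\lambda^{d/2}(\mathbb E|Z|^2)^{1/2}\big)\le n^{-4}. \tag{3.1}$$

**Freedman's inequality** [15]. A martingale with $M_0=0$, increments bounded by $\beta$ and predictable quadratic variation $V_i$ satisfies

$$\Pr(\exists i:\ |M_i|\ge x,\ V_i\le V)\le2\exp\Big(-\frac{x^2}{2V+\beta x}\Big). \tag{3.2}$$

**Matrix Chernoff inequality** [16]. Take $m$ independent positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $R$. Their average is at least $I/2$, except with probability $de^{-m/(8R)}$.

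### 3.1 A dual vector for the fully sampled system

In Sections 3.1 and 3.2, inner products and $L^p$ norms refer to the uniform probability measure on $\mathbb Z_n$, and $\|\cdot\|$ is the $L^2$ norm. Fourier coefficients are normalized so that $\|f\|^2=\sum_k|\hat f(k)|^2$. The function $\delta_t=n\mathbf 1_{\{t\}}$ satisfies $\langle\delta_t,f\rangle=f(t)$.

The functions $\phi_j=\sqrt n\,\psi_j$ are orthonormal, and the columns of $U$ are

$$u_j=\Theta D\phi_j.$$

Here $D$ and $\Theta$ multiply frequency $k$ by $|g_k|$ and $\theta_k=g_k/|g_k|$ respectively. They are independent, and $\Theta$ is orthogonal. Put $\nu_j=\|D\phi_j\|^2$.

**Lemma 3.1**: *Whp $\|D\|^2\le2\lambda$ and $\sum_je^{\nu_j}\le n\lambda^2$. Moreover, whp there are real functions $w',w''$, determined by $D$, such that $w=w'+w''$ satisfies*

$$\langle w,D\phi_j\rangle=z_j\quad(j\in T),\qquad \max_{j\notin T}|\langle w,D\phi_j\rangle|=o(1), \tag{3.3}$$

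*and*

$$\|w'\|^2\le(1+o(1))W,\qquad \max_k|\hat w'(k)|^2\le S\lambda^{-6},\qquad \|w''\|^2\le S(\log\lambda)^{3/2}.$$

The proof inverts the filter away from its weakest frequencies.

**Proof**

Whp the one or two real gains have squares in $[1/\log\lambda,\log\lambda]$. For the other gains, $\Pr(e^{|g_k|^2}>x)=1/x$ for $x\ge1$. Whp all these variables are at most $n\lambda$, which bounds $\|D\|$. Truncating at $n\lambda$ and applying Markov's inequality gives $\sum_ke^{|g_k|^2}\le n\lambda^2$ whp.

Now $\nu_j=\sum_k|\hat\phi_j(k)|^2|g_k|^2$, and the matrix $(|\hat\phi_j(k)|^2)$ is doubly stochastic. Jensen's inequality gives $\sum_je^{\nu_j}\le\sum_ke^{|g_k|^2}$.

Let $s=\sum_{j\in T}z_j\phi_j$, and let $P_T$ project onto the span of $\{\phi_j:j\in T\}$. Let $Q$ project onto the frequencies $k\in\pm\mathcal K$ with $|g_k|^2<1/(S\lambda)$. Both $\|QP_T\|_{HS}^2$ and $\|Qs\|^2$ have mean at most $1/\lambda$. So whp $\|QP_T\|$ and $\|Qs\|$ are at most $\lambda^{-1/4}$. Define

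$$s'=(I-P_TQP_T)^{-1}s,\qquad w=D^{-1}(I-Q)s'.$$

Then $P_Ts'=s'$ and $\|s'-s\|\le2\|P_TQ\|\,\|Qs\|\le2\lambda^{-1/2}$. We have $P_TDw=s$ and $\|(I-P_T)Dw\|\le\|Qs'\|=o(1)$. This proves (3.3).

Put $p_k=|\hat s(k)|^2/S$, so that $\sum p_k\le1$. Let $w'$ be the part of $D^{-1}(I-Q)s$ on the frequencies $k\in\pm\mathcal K$ with $|g_k|^2\ge\lambda^6p_k$. Its coefficients have the required bound. The quantity $\|w'\|^2$ is a sum over $\mathcal K$ of independent terms in $[0,2S\lambda^{-6}]$. Its mean is at most

$$S\int_{1/(S\lambda)}^\infty e^{-x}\,\frac{dx}{x}=(1+o(1))W.$$

Chebyshev's inequality gives the bound on $\|w'\|$.

The remainder $w''$ has three parts.

- The function $D^{-1}(I-Q)(s'-s)$ has squared norm at most $4S$.
- The real frequencies contribute at most $S\log\lambda$ to the squared norm.
- The rest comes from frequencies with $|g_k|^2<\lambda^6p_k$. Except with probability $1/\lambda$, none has $|g_k|^2<p_k/\lambda$. The range $p_k/\lambda\le|g_k|^2<\lambda^6p_k$ contributes at most $7S\log\lambda$ in expectation.

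Markov's inequality completes the proof. ∎

Fix $D$ as in Lemma 3.1. Let $P$ project onto $\mathcal U=\operatorname{span}\{u_j:j\in T\}$, and put

$$b=\Theta w,\qquad f_j=(I-P)u_j,\qquad G_j=bf_j,$$

where the last product is pointwise. Note that $\|b\|^2\le2W$ and $\|f_j\|^2\le\nu_j\le2\lambda$.

**Lemma 3.2**: *Whp over $\Theta$, for all $j$ and $t$,*

$$\|f_j\|_\infty\le C\sqrt\lambda\,\|f_j\|\le C\lambda,\qquad \|b\|_\infty^2\le C\lambda W,\qquad \|P\delta_t\|^2\le2S. \tag{3.4}$$

*In addition, all but $6\lambda$ indices $j$ satisfy*

$$\|G_j\|^2\le(1+o(1))(\nu_j+1)W. \tag{3.5}$$

**Proof**

We have $P=\Theta P_0\Theta^*$ and $f_j=\Theta f_j^0$, where $P_0$ and $f_j^0=(I-P_0)D\phi_j$ depend only on $D$. The first two bounds in (3.4) follow from (3.1) with $d=1$.

The variable $\|P\delta_t\|^2$ is quadratic in the phases. Its mean is $|T|$. Each non-constant monomial comes from at most two entries of $P_0$ in the complex Fourier basis, so its variance is at most $2\|P_0\|_{HS}^2\le2S$. Now (3.1) with $d=2$ gives the third bound.

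For (3.5), write $f=f_j^0$ and expand

$$\|(\Theta f)(\Theta w')\|^2=\sum_{k_1+k_2+k_3+k_4\equiv0}\hat f(k_1)\hat f(k_2)\hat w'(k_3)\hat w'(k_4)\,\theta_{k_1}\theta_{k_2}\theta_{k_3}\theta_{k_4}.$$

If two of the indices sum to zero, so do the other two, and the monomial equals one. By inclusion and exclusion over the three pairings, these terms total

$$\|f\|^2\|w'\|^2+2\langle f,w'\rangle^2+O(\|f\|^2S\lambda^{-6}).$$

Every other monomial is non-constant and comes from at most 24 quadruples. The variance is therefore at most $24\|f\|^4\|w'\|^2S\lambda^{-6}$. By (3.1) with $d=4$, whp for all $j$,

$$\|f_j\,\Theta w'\|^2\le(1+o(1))\nu_jW+2\langle f_j^0,w'\rangle^2.$$

Since $\sum_j\langle f_j^0,w'\rangle^2=\|D(I-P_0)w'\|^2\le3\lambda W$, the last term exceeds $W$ for at most $6\lambda$ indices.

For $w''$, take $p=\log\lambda$. Interpolation and (3.4) give $\|f_j\|_{2+2/p}\le C\|f_j\|$. Hypercontractivity and Markov's inequality give $\|\Theta w''\|_{2p+2}\le C\sqrt p\,\|w''\|$ whp. By Hölder's inequality and (1.4),

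$$\|f_j\,\Theta w''\|^2\le C\nu_jS(\log\lambda)^{5/2}=o(\nu_jW).$$

The triangle inequality gives (3.5). ∎

### 3.2 Proof of the recovery theorem

Proof of Theorem 1.1:

Fix $h$ for which both lemmas hold and $H$ is invertible. Fix $\rho<1$ with $\rho^2(1+\varepsilon/2)>1$. We use three batches of independent uniform locations, of sizes

$$m_1=\lceil(1+\varepsilon/2)m_*\rceil,\qquad m_2=S,\qquad m_3=\lceil4W\lambda^{3/2}\rceil.$$

Their total is less than $m$. Completing them with random further points produces a uniform set $\Omega$ of size $m$. In each step below, $t_1,t_2,\dots$ denote the current batch.

We will find $v$, supported on the samples, with

$$Pv=Pb,\qquad \max_j|\langle v-b,f_j\rangle|\le\rho+o(1). \tag{3.6}$$

Then $\langle v,u_j\rangle=\langle w,D\phi_j\rangle+\langle v-b,f_j\rangle$. Since $f_j=0$ on $T$, (3.3) shows that this equals $z_j$ on $T$ and has modulus less than one elsewhere.

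*Step 1: sampling with frozen constraints.* We define martingales $M^j$ starting at zero. Call $j$ *frozen* once $|M^j|\ge\rho$. Before draw $i$, let $\Pi_i$ project onto the span of the $G_j$ with $j$ frozen. Let $\chi_i$ be the indicator of $\{t:\|\Pi_i\delta_t\|^2\le\kappa\}$, where $\kappa=S\lambda^{-4}$. Put

$$\Delta_i=\chi_i(t_i)\delta_{t_i}-\chi_i,\qquad M_i^j=M_{i-1}^j+\frac1{m_1}\langle\Delta_i,(I-\Pi_i)G_j\rangle.$$

The conditional mean of $\Delta_i$ is zero, and a frozen martingale never moves again.

The total predictable variation of $M^j$ is at most $\|G_j\|^2/m_1$. Wherever $\chi_i=1$, we have $|\Pi_iG_j|\le\sqrt\kappa\,\|G_j\|$. By (3.4), the increments are therefore at most

$$2(1+\sqrt\kappa)\|G_j\|_\infty/m_1\le W/m_1.$$

In particular, $|M^j_{m_1}|\le\rho+o(1)$ for every $j$.

Let $j$ satisfy (3.5). By (3.2) and the choice of $\rho$, it is eventually frozen with probability at most

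$$2\exp\Big(-\frac{(1+c)^2L^2}{4(\nu_j+2)}\Big)\le2e^{\nu_j+2}\,e^{-(1+c)L}.$$

Here we used $A^2/(4x)\ge A-x$. By Lemma 3.1, the final number $N$ of frozen indices satisfies

$$\mathbb EN\le6\lambda+CS\lambda^2e^{-cL}\le S\lambda^{-20}.$$

The average of $\|\Pi_i\delta_t\|^2$ over $t$ is the rank of $\Pi_i$, which is at most $N$. Hence

$$\mathbb E\|\Pi_i\Delta_i\|^2\le\mathbb EN,\qquad \mathbb E\|1-\chi_i\|^2\le\mathbb EN/\kappa\le\lambda^{-16}.$$

Define

$$v_1=\frac b{m_1}\sum_i\chi_i(t_i)\delta_{t_i},\qquad r=\frac b{m_1}\sum_i\big(\Pi_i\Delta_i-(1-\chi_i)\big).$$

Since $v_1-b=\frac b{m_1}\sum_i(\Delta_i-(1-\chi_i))$, we get

$$\langle v_1-b,f_j\rangle=M^j_{m_1}+\langle r,f_j\rangle. \tag{3.7}$$

Orthogonality of martingale differences and (3.4) give

$$\mathbb E\|r\|^2\le CS\lambda^{-14},\qquad \mathbb E\|P(v_1-b)\|^2\le\frac{4S\|b\|^2}{m_1}+CS\lambda^{-14}\le CS\lambda^{-2}.$$

*Step 2: cancelling $r$.* Whp $\|r\|^2\le S\lambda^{-13}$. Condition on such a first batch, and put

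$$\tilde r=r\,\mathbf 1\{|r|\le S\lambda^{-3}\},\qquad v_2=-\frac1S\sum_{i\le S}\tilde r(t_i)\delta_{t_i}.$$

By (3.4), $|\langle r-\tilde r,f_j\rangle|\le C\lambda^4\|r\|^2/S=o(1)$.

The variable $\langle v_2+\tilde r,f_j\rangle$ is a sum of independent centered terms bounded by $C\lambda^{-2}$, with total variance at most $C\lambda^{-11}$. Apply (3.2) with $x=\lambda^{-1/2}$ and take a union bound. Whp,

$$\max_j|\langle v_2+r,f_j\rangle|=o(1). \tag{3.8}$$

Also $\mathbb E\|Pv_2\|^2\le3\|r\|^2$ by (3.4). Thus whp the residual $r_0=P(b-v_1-v_2)$ satisfies $\|r_0\|^2\le S\lambda^{-7/4}$.

*Step 3: shrinking the residual.* Condition on such first two batches. With $\gamma=1/(S\lambda^{3/2})$, put

$$r_i=r_{i-1}-\gamma\,r_{i-1}(t_i)P\delta_{t_i},\qquad v_3=\gamma\sum_{i\le m_3}r_{i-1}(t_i)\delta_{t_i}.$$

Then $r_i\in\mathcal U$ and $Pv_3=r_0-r_{m_3}$. Since $2S\gamma\le1$,

$$\|r_i\|^2\le\|r_{i-1}\|^2-\gamma\,r_{i-1}(t_i)^2.$$

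So the norms decrease, and $\mathbb E\|r_i\|^2\le(1-\gamma)^i\|r_0\|^2$. In particular, $\|r_{m_3}\|\le1/S$ whp.

Because $f_j\perp\mathcal U$, the partial sums of $\langle v_3,f_j\rangle$ form a martingale. Its increments are at most $C\gamma\lambda\sqrt S\,\|r_0\|\le C\lambda^{-11/8}$. Its predictable variation is at most $C\lambda^2\gamma^2\sum_i\|r_i\|^2$. This bound does not depend on $j$ and has mean at most $C\lambda^{-5/4}$, so whp it is at most $\lambda^{-6/5}$. Applying (3.2) with $x=\lambda^{-1/20}$ gives, whp,

$$\max_j|\langle v_3,f_j\rangle|=o(1). \tag{3.9}$$

*Step 4: exact interpolation.* Apply the matrix Chernoff inequality to the first batch, with $R=2S$. Whp,

$$\frac1{m_1}\sum_iu(t_i)^2\ge\tfrac12\|u\|^2\quad\text{for all }u\in\mathcal U.$$

Hence $U_T^\Omega$ is injective. There is also $u\in\mathcal U$ with $\|u\|\le2/S$ such that $v_4=m_1^{-1}\sum_iu(t_i)\delta_{t_i}$ satisfies $Pv_4=r_{m_3}$. By (3.4),

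$$|\langle v_4,f_j\rangle|\le\|u\|_\infty\|f_j\|_\infty\le C\lambda/\sqrt S=o(1).$$

Together with (3.7)–(3.9), this shows that $v=v_1+v_2+v_3+v_4$ satisfies (3.6). ∎

### 3.3 Lower bound for arbitrary fixed locations

From now on $\Psi$ is the real Fourier basis. We write $v\cdot v'$ and $|v|$ for the ordinary Euclidean product and norm on $\mathbb R^\Omega$.

We may assume $S\le m\le m_*$. Indeed, adding samples preserves recovery, which justifies this for Theorem 1.3. The case $m<S$ of Theorem 1.2 then follows from the proof of Theorem 1.3.

Let $K=|\mathcal K|$ and $\vartheta_k=\arg g_k$, and define

$$a(k,\vartheta)=\big(\sqrt2\cos(2\pi kt/n+\vartheta)\big)_{t\in\Omega}.$$

The cosine and sine columns of $U^\Omega$ at frequency $k$ are $|g_k|\,a(k,\vartheta_k)$ and $|g_k|\,a(k,\vartheta_k-\pi/2)$.

Fix $\zeta\in(0,\frac12)$ with $(1-\zeta)^3>1-\varepsilon$. Put each $k\in\mathcal K$ in $T$ independently with probability $(1-\zeta)S/K$, and take the corresponding cosines as the support. Whp $|T|\le S$.

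Changing the sign of any $g_k$ preserves the law of $h$. So all $\alpha$ with a given such support have the same recovery probability, and we may take positive signs. Call $v$ a *certificate* if $U^{\Omega*}v$ satisfies the duality condition. It suffices to show that whp over $(T,h)$ no certificate exists. Averaging then supplies a deterministic $T$.

Every certificate satisfies

$$v\cdot a(k,\vartheta_k)\le\frac1{|g_k|}\ \text{ with equality on }T,\qquad |v\cdot a(k,\vartheta)|\le\frac{\sqrt2}{|g_k|}\ \text{ for all }\vartheta. \tag{3.10}$$

The columns of $U$ are orthogonal, with lengths $\sqrt n\,|g_k|$. Parseval's identity therefore gives, whp,

$$|v|^2\le\frac1n\sum_{k\in\mathbb Z_n}|g_k|^{-2}\le\lambda^2. \tag{3.11}$$

For the last step, whp every $|g_k|^2\ge n^{-2}$, the complex terms so truncated have mean $O(\lambda)$, and the real terms are at most $n$.

Let $\mathbb A$ denote the average over $(k,\vartheta)\in\mathcal K\times[0,2\pi)$. Let $\Gamma_k$ be the average of $a(k,\vartheta)a(k,\vartheta)^*$ over $\vartheta$. Its entries are $\cos(2\pi k(t-t')/n)$, and $\|\Gamma_k\|\le m$. Summing over $k$ gives

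$$\Gamma:=\mathbb A[aa^*]=\frac{nI-\mathbf 1\mathbf 1^*-\mathbf e\mathbf e^*}{2K},\qquad\|\Gamma-I\|\le\frac{Cm}n. \tag{3.12}$$

Here $\mathbf e=((-1)^t)_{t\in\Omega}$ for even $n$, and $\mathbf e=0$ otherwise. Define

$$c_k=\frac{\mathbf 1\{k\in T,\ |g_k|^2\ge S^{\zeta-1}\}}{|g_k|},\qquad Y_k=c_k\,a(k,\vartheta_k),\qquad Y=\sum_kY_k,$$

$$B=\mathbb E\sum_kc_k^2=\big((1-\zeta)^2+o(1)\big)W,\qquad \sigma(k,\vartheta)=\frac{a(k,\vartheta)\cdot(Y-Y_k)}{\sqrt{Bm}}.$$

The $Y_k$ are independent and symmetric, with covariance $(B/K)\Gamma_k$.

The first lemma expresses the effect of the weak gains on the support.

**Lemma 3.3**: *We have $\mathbb E\mathbb A\sigma^2\le2$. Whp $\mathbb A|\sigma|\le1+o(1)$, and every certificate satisfies*

$$v\cdot\mathbb A[\sigma a]\ge(1-o(1))\sqrt{B/m}.$$

**Proof**

First, $\mathbb E\mathbb A\sigma^2\le\operatorname{tr}(\Gamma^2)/m\le2$.

The variance of $\sum c_k^2$ is at most $S^{1-\zeta}B$. The variable $|Y|^2$ has mean $Bm$ and variance at most

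$$\sum_k\mathbb E|Y_k|^4+2B^2\operatorname{tr}(\Gamma^2)\le4m^2S^{1-\zeta}B+4B^2m.$$

So whp $\sum c_k^2=(1+o(1))B$ and $|Y|^2=(1+o(1))Bm$. Then $\mathbb A(a\cdot Y)^2=(1+o(1))Bm$ by (3.12), while $\mathbb A(a\cdot Y_k)^2\le4m^2\sum c_k^2/K=o(Bm)$. This bounds $\mathbb A|\sigma|$.

Finally,

$$\sqrt{Bm}\;\mathbb A[\sigma a]=Y+Z,\qquad Z=\sum_k(\Gamma-I-\Gamma_k/K)Y_k.$$

By (3.10), $v\cdot Y=\sum c_k^2$. Since $\mathbb E|Z|^2\le C(m/n)^2Bm$ and $m\le C\lambda^2B$, (3.11) gives $|v\cdot Z|=o(B)$ whp. ∎

The second lemma expresses the effect of the strong gains off the support. They form a random sample of the frequencies, large enough to estimate a weighted average.

**Lemma 3.4**: *Let $\varphi(k,\vartheta)\ge0$, where $\varphi(k,\cdot)$ is determined by $(Y_j)_{j\ne k}$. Fix $x,x'>0$ with $x+x'<1$. Suppose that*

$$\mathbb E\mathbb A\varphi\le2,\qquad \mathbb E\mathbb A\big[\varphi\,\mathbf 1\{\varphi>e^{x'L}\}\big]\le n^{-c}.$$

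*Then whp every certificate satisfies*

$$v\cdot\mathbb A[\varphi a]\le\frac{\mathbb A\varphi+o(1)}{\sqrt{xL}}.$$

**Proof**

Let $\varphi_1=\varphi\,\mathbf 1\{\varphi\le e^{x'L},\ k\notin T\}$. By (3.10),

$$|v\cdot\mathbb A[(\varphi-\varphi_1)a]|\le\sqrt2\,\mathbb A\big[(\varphi-\varphi_1)/|g_k|\big].$$

For each $k$, the function $\varphi(k,\cdot)$, the gain $g_k$ and the event $\{k\in T\}$ are independent. Also $\mathbb E|g_k|^{-1}=\sqrt\pi$. So the right side has mean at most $Cn^{-c}$.

Condition on $T$ and $(g_j)_{j\in T}$, which fixes $\varphi_1$. The variables

$$X_k=e^{xL}\,\mathbf 1\{|g_k|^2\ge xL\}\,\varphi_1(k,\vartheta_k)$$

are then independent. The random vector $K^{-1}\sum_kX_k\,(1,a(k,\vartheta_k))\in\mathbb R^{m+1}$ has mean $\mathbb A[\varphi_1(1,a)]$. Its mean squared deviation is at most

$$\frac{2m+1}K\,e^{(x+x')L}\,\mathbb A\varphi\le n^{-c}\,\mathbb A\varphi,$$

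because $m/K\le C\lambda^3e^{-L}$. So whp it is within $n^{-c}$ of its mean.

By (3.10), $v\cdot\sum_kX_ka(k,\vartheta_k)\le\sum_kX_k/\sqrt{xL}$. Replacing both sums by their means, and using (3.11), proves the claim. ∎

Proof of Theorem 1.3:

Take $\varphi=\sigma+|\sigma|$. Both $a$ and $\sigma$ change sign under $\vartheta\mapsto\vartheta+\pi$. Hence $\mathbb A\varphi=\mathbb A|\sigma|$ and $\mathbb A[\varphi a]=\mathbb A[\sigma a]$.

Since $\mathbb E\mathbb A\varphi^2\le4$, Lemma 3.4 applies with $x=1-\zeta$ and $x'=\zeta/2$. Combining it with Lemma 3.3, whp a certificate can exist only if

$$m\ge(1-o(1))(1-\zeta)BL=(1-o(1))(1-\zeta)^3WL.$$

This contradicts $m\le(1-\varepsilon)WL$. ∎

### 3.4 Sharp lower bound for well-spread locations

The last logarithm comes from testing a certificate against the large values of $\sigma$. A Riesz product selects these values, and (1.5) makes its nonlinear terms negligible on $\Omega$.

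Proof of Theorem 1.2:

Write $a=a(k,\vartheta)$ and $a'=a(k',\vartheta')$. For $k\ne k'$, condition (1.5) gives

$$|a\cdot a'|,\ |a\cdot\mathbf 1|,\ |a\cdot\mathbf e|\le2\lambda\sqrt m,\qquad |a|^2\le m+\lambda\sqrt m. \tag{3.13}$$

Put $\tau^2=(1-\zeta)L$, and define

$$\xi_j=\frac{\tau\,a\cdot Y_j}{\sqrt{Bm}},\qquad \varphi(k,\vartheta)=\prod_{j\ne k}(1+\xi_j).$$

By (3.13), $|\xi_j|\le C\lambda^{3/2}S^{-\zeta/2}=o(1)$ for $j\ne k$. So $\varphi>0$ and $\mathbb E\varphi=1$. Moreover,

$$\sum_{j\ne k}\mathbb E\xi_j^2\le\tau^2\,a^*\Gamma a/m\le(1+o(1))\tau^2.$$

Taylor's formula and independence give, for fixed $s\in(0,1]$,

$$\mathbb E\varphi^{1+s}\le\exp\big((1+o(1))\,s(1+s)\tau^2/2\big). \tag{3.14}$$

Take $s=\zeta/4$ and $x'=\frac12-\frac\zeta4$. Since $(1+s)(1-\zeta)<2x'$,

$$\mathbb E\big[\varphi\,\mathbf 1\{\varphi>e^{x'L}\}\big]\le e^{-sx'L}\,\mathbb E\varphi^{1+s}\le n^{-c}.$$

Thus Lemma 3.4 applies with $x=\frac12$.

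Expand $\varphi=1+\tau\sigma+\varphi_*$, where $\varphi_*$ contains the products of two or more $\xi_j$. We claim that

$$\mathbb E\big|\mathbb A[\varphi_*(1,a)]\big|^2\le\lambda^{-10}. \tag{3.15}$$

The left side is the average of $(1+a\cdot a')\,\mathbb E[\varphi_*\varphi_*']$ over both $(k,\vartheta)$ and $(k',\vartheta')$, with primes denoting evaluation at the second point.

Suppose $k\ne k'$. For $j\notin\{k,k'\}$, let

$$q_j=\mathbb E\xi_j\xi_j'=\frac{\tau^2\,a^*\Gamma_ja'}{Km}.$$

By (3.12) and (3.13),

$$|q_j|\le\frac{4\lambda^3}K,\qquad \Big|\sum_jq_j\Big|=\frac{\tau^2}m\Big|a^*\Big(\Gamma-\frac{\Gamma_k+\Gamma_{k'}}K\Big)a'\Big|\le\frac{C\lambda^2}{\sqrt m}.$$

Products over different sets of indices are uncorrelated, so

$$|\mathbb E\varphi_*\varphi_*'|=\Big|\prod_j(1+q_j)-1-\sum_jq_j\Big|\le C\Big(\sum_jq_j\Big)^2+C\sum_jq_j^2\le\frac{C\lambda^4}m.$$

These pairs contribute at most $C\lambda^5/\sqrt m$.

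The pairs with $k=k'$ have total weight $1/K$. Since $\mathbb E\varphi_*^2\le\mathbb E\varphi^2$, the Cauchy–Schwarz inequality and (3.14) with $s=1$ bound their contribution by

$$C(m/K)\,e^{(1-\zeta+o(1))L}\le n^{-c}.$$

This proves (3.15).

Now $\mathbb A\sigma=0$ and $\mathbb Aa=0$. By (3.11), (3.15) and Lemma 3.3, whp $\mathbb A\varphi=1+o(1)$ and every certificate satisfies

$$v\cdot\mathbb A[\varphi a]\ge(1-o(1))\,\tau\sqrt{B/m}-\lambda^{-3}.$$

Lemma 3.4 bounds the left side by $(1+o(1))\sqrt{2/L}$. So whp a certificate can exist only if

$$m\ge(1-o(1))\,\tau^2BL/2=(1-o(1))(1-\zeta)^3m_*.$$

This contradicts $m\le(1-\varepsilon)m_*$.

Finally, Hoeffding's inequality for sampling without replacement [17] shows that a uniformly random $\Omega$ violates (1.5) with probability at most $4ne^{-\lambda^2/4}$. The law of $T$ does not depend on $\Omega$, so averaging over $\Omega$ gives the last assertion. ∎

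## IV. CONCLUSION

With randomly placed samples, white Gaussian convolution senses sparse signals in every orthobasis. The worst-basis threshold for $\ell_1$-minimization is $\frac12S\log S\log^2(n/S)$. Relative to a Gaussian matrix, the weak gains on the support cost a factor $\log S$, and the strong gains off the support cost a further factor $\frac14\log(n/S)$.

The recovery theorem is nonuniform: its good sampling sets may depend on the basis and the signal. The lower bounds concern the program (1.2) and do not apply to weighted or other decoders. Bernoulli waveforms are not covered, since the proofs use independence of the gains. It remains open whether a structured set violating (1.5) can beat $m_*$, although Theorem 1.3 limits any gain to a factor $(\frac12+o(1))\log(n/S)$.

## References

[1] Y. Xiang, L. Li and F. Li, Compressive sensing by white random convolution, arXiv:0909.2737, 2009.

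[2] J. Romberg, Compressive sensing by random convolution, *SIAM J. Imaging Sci.* 2, 2009.

[3] D. Donoho and J. Tanner, Counting faces of randomly projected polytopes when the projection radically lowers dimension, *J. Amer. Math. Soc.* 22, 2009.

[4] G. Puy, P. Vandergheynst, R. Gribonval and Y. Wiaux, Universal and efficient compressed sensing by spread spectrum and application to realistic Fourier imaging techniques, arXiv:1110.5870.

[5] F. Krahmer, S. Mendelson and H. Rauhut, Suprema of chaos processes and the restricted isometry property, *Comm. Pure Appl. Math.* 67, 2014.

[6] S. Mendelson, H. Rauhut and R. Ward, Improved bounds for sparse recovery from subsampled random convolutions, arXiv:1610.04983.

[7] A. Eftekhari, H. L. Yap, C. Rozell and M. Wakin, The restricted isometry property for random block diagonal matrices, arXiv:1210.3395.

[8] R. Kueng and D. Gross, RIPless compressed sensing from anisotropic measurements, arXiv:1205.1423.

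[9] D. Gross, Recovering low-rank matrices from few coefficients in any basis, *IEEE Trans. Inform. Theory* 57, 2011.

[10] E. Candès and Y. Plan, A probabilistic and RIPless theory of compressed sensing, *IEEE Trans. Inform. Theory* 57, 2011.

[11] S. Lovett and R. Meka, Constructive discrepancy minimization by walking on the edges, *SIAM J. Comput.* 44, 2015.

[12] T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, *J. Fourier Anal. Appl.* 15, 2009.

[13] A. Bonami, Étude des coefficients de Fourier des fonctions de $L^p(G)$, *Ann. Inst. Fourier* 20, 1970.

[14] F. Weissler, Logarithmic Sobolev inequalities and hypercontractive estimates on the circle, *J. Funct. Anal.* 37, 1980.

[15] D. Freedman, On tail probabilities for martingales, *Ann. Probab.* 3, 1975.

[16] J. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* 12, 2012.

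[17] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* 58, 1963.

[18] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.
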